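\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Linear Contextual Bandits with Knapsacks\\ and Fewer Pulls than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear contextual bandits with knapsacks, looking at a context is free and only pulling an arm consumes resources. We ask how many pulls are needed to estimate the optimal value, and to earn it, when the algorithm may let additional contexts go by. We work in the model of Agrawal and Devanur: features and parameters lie in $[0,1]^m$, outcomes lie in $[0,1]$, and the context distribution is arbitrary and unknown. For a fixed number of arms and a fixed accuracy, we show that the threshold for both tasks is $\sqrt m$. For every $\gamma>0$, $m^{1/2+\gamma}$ pulls suffice if polynomially many contexts may be skipped, and $m^{1/2-\gamma}$ pulls do not. The number of pulls is polynomial in the number of arms and the inverse accuracy, and logarithmic in the number of resources. Earlier distribution-free methods need at least order $m$ pulls. Earlier $\sqrt m$ bounds assume Gaussian or well-conditioned sub-Gaussian contexts, and concern estimation only. Our upper bound is information-theoretic. It rests on a communication protocol between the context and the parameter, which the learner imitates without knowing the parameter.
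\end{abstract}

\section{Introduction}

A contextual bandit algorithm is usually judged by the number of rounds it needs. When actions consume limited resources, a second count matters. A clinic screens many more patients than it can treat, and an advertiser sees many more impressions than it can buy. In such settings contexts are plentiful and pulls are scarce.

Agrawal and Devanur \cite{AD16} introduced \textbf{linear contextual bandits with knapsacks} (linCBwK), which combines linear contextual bandits \cite{CLRS} with resource constraints \cite{BKS}. Their algorithm begins by estimating the optimal value. They single out this step as a new difficulty and as a task of independent interest, and they ask how far the budget can be lowered. In dimension $m$, their estimator takes about $m^2$ pulls to reach constant accuracy. Any method that learns the parameters takes order $m$ pulls at least.

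In this paper we show that learning the parameters is unnecessary, both for estimating the optimal value and for collecting that much reward. The algorithm needs only the freedom to wait. We first recall the model.

\begin{definition}[linCBwK \cite{AD16}]\label{def:model}
There are $K$ arms and $d$ resources. In each round a triple $(X,r,V)\in[0,1]^{m\times K}\times[0,1]^K\times[0,1]^{d\times K}$ is drawn independently from an unknown distribution $\mathcal D$. We write $x(a)$, $r(a)$ and $v(a)$ for the feature vector, reward and consumption vector of arm $a$, and $P$ for the law of the context $X$. There are unknown $\mu_*\in[0,1]^m$ and $W_*\in[0,1]^{m\times d}$ with\footnote{We condition on the whole context, as the proofs in \cite{AD16} do. Throughout, $m\ge2$.}
\[
\E[r(a)\mid X]=\mu_*^\top x(a),\qquad \E[v(a)\mid X]=W_*^\top x(a).
\]
The algorithm sees $X$. It then either \emph{pulls} an arm $a$ and observes $r(a)$ and $v(a)$, or plays a no-op, which earns, consumes and reveals nothing.
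\end{definition}

\begin{definition}[Optimal Static Policy]
A static policy $\pi$ maps each context to a distribution over the arms and the no-op. Let $r(\pi)$ and $v(\pi)$ be its expected reward and consumption in one round. For a budget $B$ and a horizon $T$,
\[
\OPT:=\sup\{\,T\,r(\pi)\ :\ T\,v(\pi)\le B\mathbf 1\,\}.
\]
\end{definition}

This is an upper bound on the expected reward of every feasible $T$-round policy, including one that knows $\mathcal D$ \cite[Lemma 1]{AD16}. We give the learner extra time, but no extra budget and no extra pulls.

\begin{definition}[Regret with patience]
An algorithm with \emph{patience} $N$ runs for at most $N$ rounds, pulls at most $T$ times, and consumes at most $B$ of each resource. Its regret is $\OPT$ minus its total reward.
\end{definition}

The case $N=T$ is the usual one.

\subsection{Main results}

\begin{theorem}\label{th:main}
There is an absolute constant $c$ for which the following holds. Let $L\ge1$ be an integer, let $\epsilon,\delta\in(0,1/2]$, and suppose $\epsilon T\le B\le T$. Put
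\[
\Lambda=(KL/\epsilon)^c,\qquad n=m^{1/2+c/L}\,\Lambda\,\ln(d/\delta).
\]
There are algorithms that, on every instance of linCBwK and with probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] estimate $\OPT$ to within $\epsilon T$, using at most $n$ pulls and $m^{\Lambda}n$ rounds;
\item[(b)] have regret at most $\epsilon T$ with patience $m^\Lambda T$, provided $T\ge n$.
\end{enumerate}
\end{theorem}

For fixed $K$ and $\epsilon$, a large constant $L$ brings the exponent as close to $1/2$ as we like, and the waiting time stays polynomial in $m$. The choice $L=\lceil\ln m\rceil$ gives $\sqrt m\,(K\epsilon^{-1}\ln m)^{O(1)}\ln(d/\delta)$ pulls with a quasi-polynomial waiting time. No sparsity, margin, tail or eigenvalue condition is assumed. In part (b) the entire budget can be of order $m^{0.51}$.

\paragraph{Near-optimality of the bounds.}
The exponent $1/2$ is the right one for both tasks, even with far more patience.

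\begin{theorem}\label{th:lower}
Fix an integer $L\ge2$, and let $K=d=1$ and $B=T/2$. For all large $m$ there is a context distribution $P$ with the following property. Consider any algorithm that knows $P$ and runs for at most $\exp(m^{1/(11L^2)})$ rounds.
\begin{enumerate}
\item[(a)] If it pulls at most $m^{1/2-1/L}$ times, then on some instance with context law $P$ its estimate of $\OPT$ is off by more than $T/20$ with probability at least $1/3$.
\item[(b)] If $T\le m^{1/2-1/L}$, then on some such instance its expected regret is at least $T/10$.
\end{enumerate}
\end{theorem}

The additional rounds are also necessary, and knowing $P$ is no substitute for them.

\begin{theorem}\label{th:passive}
Let $K=d=1$ and $B=T/2$, and let $P$ be uniform on the standard basis. There is an absolute constant $c'$ such that, for every small enough fixed $\epsilon$ and all large $m$, estimating $\OPT$ to within $\epsilon T$ with probability $2/3$ requires $m^{1-c'\epsilon}$ rounds. For large $m$ and $N=T\le m/10$, every algorithm has expected regret at least $T/5$ on some instance.
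\end{theorem}

Theorem \ref{th:main} has limitations. The degree $\Lambda$ is large, and we make no claim of computational efficiency. The proof uses the nonnegativity of features and parameters in Definition \ref{def:model}; we do not know whether the theorem holds for general signed linear models. Finally, the benchmark has horizon $T$ and not $N$. This cannot be avoided: if just one of $m$ equally likely basis vectors is rewarding, finding it takes $\Omega(m)$ pulls.

\paragraph{Relation to optimal value estimation.}
Kong, Valiant and Brunskill \cite{KVB} showed that the optimal value of a disjoint linear contextual bandit with Gaussian contexts can be estimated from order $\sqrt m$ samples. Lee et al.\ \cite{Lee} extended this to well-conditioned sub-Gaussian contexts satisfying a moment condition, with exponential dependence on $1/\epsilon$. They also proved an $\Omega(m)$ lower bound for two arms when their covariance assumption is dropped. In both works there are no resources, and the learner does not choose the contexts on which it pulls. Theorem \ref{th:main}(a) shows that in the model of \cite{AD16} this choice replaces every assumption on the distribution. To our knowledge, it is the first $o(m)$ bound in this model that holds for all $P$. Value estimation for a fixed action set is studied in \cite{MXJ,Mei}.

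\paragraph{Relation to knapsacks with small budgets.}
The regret bound of \cite{AD16} needs $B>mT^{3/4}$; see \cite{Han} for general regression classes. Later work lowered the dependence on the horizon to $\sqrt T$ \cite{LS,CGLS,GL}. These algorithms estimate the outcome model globally, and by Theorem \ref{th:passive} no algorithm with $N=T$ has a nontrivial general guarantee for $T\ll m$. One can go below the dimension by assuming sparsity \cite{MXJiang}. We show that one can also do so by waiting, and we determine how far. Our outer loop is the primal-dual scheme of \cite{AD15,AD16}. What is new is the estimator inside it.

\paragraph{Relation to communication complexity.}
The matrix of mean rewards, with contexts as rows and parameters as columns, has nonnegative rank at most $m$ and entries in $[0,1]$. For Boolean matrices of this kind, Yannakakis \cite{Yan} gave a protocol with $O(\log^2m)$ bits in which, at every step, one of the two players can make progress. Nisan and Wigderson \cite{NW} used a similar dichotomy with rank as the measure of progress. Protocols under product distributions appear in \cite{HJR,Kol}, and the link between nonnegative factorizations and randomized protocols appears in \cite{FFGT}. We need a real-valued version in which one player speaks very little (Lemma \ref{lem:protocol}). Its proof uses the entropy argument of \cite{Mon,RT}, by which conditioning on a few samples makes further samples nearly independent. The further difficulty is that one of our players is the unknown parameter, which cannot send messages. Lemma \ref{lem:entropy} addresses this.

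\paragraph{Other related work.}
Active testing \cite{BBBY,BH} and active local learning \cite{BBG} also use unlabeled data to answer questions with fewer labels than learning requires. They treat classes such as unions of intervals, Lipschitz functions in low dimension, and halfspaces under a Gaussian distribution. Our exponent $1/2$ comes from the known cost of estimating a quadratic form in a regression vector \cite{Dic,KV}.

The main text gives the algorithms and the structure of the argument. The appendix contains complete proofs.

\section{Preliminaries}

We write $Q[f]$ for the mean of $f$ under $Q$, $\|z\|_H^2$ for $z^\top Hz$, and $\clip$ for projection onto $[0,1]$.

\subsection{Matrix Entropy}

For a positive semidefinite matrix $\rho$ with eigenvalues $\lambda_i$, let $\Ent(\rho):=\sum_i\lambda_i(1-\ln\lambda_i)$. This is an unnormalized von Neumann entropy.

\begin{lemma}\label{lem:gibbs}
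\begin{enumerate}
\item[(a)] For every symmetric $H$, $\Ent(\rho)\le\tr(H\rho)+\tr e^{-H}$. In particular, $0\le\Ent(\rho)\le1+\ln m$ if $\rho$ is $m\times m$ and $\tr\rho\le1$.
\item[(b)] Let $0\prec\rho\preceq I$. Let $(\rho',M)$ be a random pair taking finitely many values, with $\rho'\succeq0$, $M$ symmetric and $\E\rho'\preceq\rho$. Then
\[
\Ent(\rho)-\E\,\Ent(\rho')\ \ge\ \E\big[\tr(\rho'M)-\tr(\rho(e^M-I))\big].
\]
\end{enumerate}
\end{lemma}

\subsection{Online Learning and Duality}

Let $\Omega=\{\theta\in\mathbb R^d:\theta\ge0,\ \|\theta\|_1\le1\}$.

\begin{lemma}[\cite{SS}]\label{lem:omd}
For any vectors $y_1,\dots,y_S\in[-1,1]^d$, online mirror descent (OMD) chooses $\theta_s\in\Omega$ before seeing $y_s$ so that
$\max_{\theta\in\Omega}\sum_s\theta^\top y_s-\sum_s\theta_s^\top y_s=O(\sqrt{S\ln(d+1)})$.
\end{lemma}

Put $b=B/T$. For a scale $Z$, let $\phi_\theta(X):=\max\{0,\ \max_a x(a)^\top(\mu_*-ZW_*\theta)\}\in[0,1]$.

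\begin{lemma}\label{lem:dual}
If $Z\ge1/b$, then $\OPT/T=\min_{\theta\in\Omega}\{P[\phi_\theta]+Zb\|\theta\|_1\}$.
\end{lemma}

\section{Algorithm}

\subsection{Local estimates of unknown parameters}

With $o(m)$ pulls we cannot predict outcomes on most contexts. Instead we predict them on a small random subpopulation, chosen so that on average it is distributed like $P$.

A \emph{weight} is a function $w$ from contexts to $[0,1]$. A \emph{draw from $w$} examines arriving contexts and accepts each with probability $w(X)$, playing the no-op on the rejected ones. It stops at the first acceptance, and it accepts the $\tau$-th context unconditionally. Here $\tau$ is a fixed timeout. An arm may be pulled on the accepted context. Successive draws are i.i.d., and we write $P^w$ for their law.

\begin{assumption}[Localization]\label{as:local}
We are given a routine that, on input $\theta\in\Omega$, makes at most $n_0\ge1$ pulls in at most $N_0$ rounds. It returns a weight $w$ and predictions $\hat r(X,a),\hat c(X,a)\in[0,1]$ such that
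\begin{enumerate}
\item[(i)] $|\E P^w[\phi]-P[\phi]|\le\eta$ for every fixed function $\phi$ from contexts to $[0,1]$;
\item[(ii)] $\E P^w[\Delta]\le\eta$, where $\Delta(X)$ is the largest of the $2K$ numbers $|\hat r(X,a)-x(a)^\top\mu_*|$ and $|\hat c(X,a)-x(a)^\top W_*\theta|$.
\end{enumerate}
\end{assumption}

Two examples with $K=1$ explain why such a routine might be cheap. If $P$ is uniform on the standard basis, we can pick a random basis vector and wait for it to recur. If $P$ is uniform on $\{0,1\}^m$, waiting is useless. But then $\mu_*^\top x\le1$ forces $\|\mu_*\|_1\le1$, so $\mu_*$ is well approximated by a sparse vector. In the first example the context has a short description, and in the second the parameter does. In general the two kinds of structure are nested in each other to many levels.

\subsection{The core algorithm}\label{sec:core}

We first take Assumption \ref{as:local} as given. The algorithm works in epochs. Each epoch localizes afresh, acts greedily on the resulting subpopulation, and updates the prices. Only two scalar outcomes are predicted in an epoch, which is why $d$ enters only through a logarithm.

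\begin{algorithm}[H]
\caption{linCBwK with a given localization routine}\label{alg:core}
\begin{algorithmic}
\STATE \textbf{Inputs:} $b$, $Z$, the number of epochs $S$, and the number of draws per epoch $T_1$.
\FOR{$s=1,\dots,S$}
\STATE Take $\theta_s$ from OMD and run the localization routine on it, obtaining $w,\hat r,\hat c$.
\STATE Make $T_1$ draws from $w$. On each, play the action maximizing $\hat r(X,a)-Z\hat c(X,a)$, where the no-op scores $0$.
\STATE Let $\bar r_s,\bar v_s$ be the average outcomes of these draws. Give $\bar v_s-b\mathbf 1$ to OMD.
\ENDFOR
\STATE Let $\bar r,\bar v$ be the averages of $\bar r_s,\bar v_s$. Return $\widehat{\OPT}=T\big(\bar r-Z\max_j(\bar v_j-b)_+\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:core}
Let $\epsilon\le b\le1$, $Z=8/\epsilon^2$ and $\eta=\epsilon/(100Z)$, and let $S$ be a large enough multiple of $\epsilon^{-6}\ln(d/\delta)$. Under Assumption \ref{as:local}, each of the following holds with probability at least $1-\delta$.
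\begin{enumerate}
\item[(a)] For any given $T_1\ge1$, $|\widehat{\OPT}-\OPT|\le\epsilon T/10$.
\item[(b)] Let $T\ge8Sn_0/\epsilon^2$ and $T_1=\lfloor(1-\epsilon/2)T/S\rfloor$, and stop the algorithm if less than one unit of some resource remains. Then it pulls at most $T$ times and has regret at most $\epsilon T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:core}.

\subsection{Algorithm with localization}\label{sec:local}

We now construct the routine. It suffices to predict a single outcome $y\in[0,1]$ with conditional mean $\mu_*^\top x(a)$. To predict both $r(a)$ and $\theta^\top v(a)$, apply the construction to the block-diagonal context $\mathrm{diag}(X,X)$ and the parameter $(\mu_*,W_*\theta)$. This only doubles $m$ and $K$. Set
\[
k=\lceil37K/\eta^2\rceil,\qquad\kappa=3m^{1/L},
\]
and write $\poly$ for any quantity bounded by $(kL)^{O(1)}$. Note that $\ln\kappa\ge1$ and $\ln m\le L\ln\kappa\le L\kappa$.

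Let $Q$ and $\nu$ be finitely supported laws on contexts and on parameters in $[0,1]^m$. Call them \emph{compatible} if $\mu^\top x(a)\le1$ on their supports, for every arm. Think of $Q$ as the current subpopulation and of $\nu$ as the current belief. With $\Sigma=Q[XX^\top/K]$, define
\[
\err(Q,\nu):=\tr\big(\Sigma\Cov(\nu)\big),\qquad
\Phi(Q,\nu):=\Ent\big(\Sigma^{1/2}\Cov(\nu)\Sigma^{1/2}\big).
\]
The first quantity is the mean squared prediction error of the mean of $\nu$ on a random arm, and is at most $1$. The second is our measure of progress, and lies in $[0,1+\ln m]$.

Imagine that Alice holds $X\sim Q$, that Bob holds an independent $\mu\sim\nu$, and that they talk using private randomness. Given the transcript $R$, their inputs are still independent, with laws $Q_R$ and $\nu_R$. A \emph{test} is a function
\[
X\mapsto\clip\Big(q_0+\sum_iq_ix_i(a)+\sum_{i,j}q_{ij}x_i(a)x_j(a)\Big)
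\]
for one arm $a$, with all coefficients in $[-1,1]$.

\begin{lemma}\label{lem:protocol}
For compatible $Q,\nu$ there is a protocol, over an alphabet of size at most $m^3$, with $\E\,\err(Q_R,\nu_R)\le9/k$. Alice sends at most $s_1=\poly$ symbols and Bob at most $s_2=\kappa^3\poly$. Moreover $Q_R\propto\alpha_RQ$, where $\alpha_R$ is a product of at most $s_1$ tests and $\E\big[1/Q[\alpha_R]\big]\le m^{3s_1}$.
\end{lemma}

The learner can restrict attention to contexts that would have spoken as Alice did. Since she says little, such contexts are only polynomially rare. It cannot hear Bob, and Alice's later messages depend on his. The next lemma removes this dependence. It says that one side of the conversation, taken alone, already reduces $\Phi$.

\begin{lemma}\label{lem:entropy}
For the protocol above, let $\gamma_1=\Phi(Q,\nu)-\E\,\Phi(Q_R,\nu)$ and $\gamma_2=\Phi(Q,\nu)-\E\,\Phi(Q,\nu_R)$. If $\err(Q,\nu)>13/k$, then
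\[
\gamma_1\ge g_1:=\frac{\ln\kappa}{2k(L+k)}\qquad\text{or}\qquad\gamma_2\ge g_2:=\frac1{8k^2(L+k)^2\kappa^4}.
\]
\end{lemma}

The gain $\gamma_1$ can be had without any pulls, by simulating the protocol with an imaginary Bob. The gain $\gamma_2$ can be had without Bob's message. By Lemma \ref{lem:gibbs}(a), $\Phi$ is controlled by a loss that is quadratic in $\mu$. Each transcript suggests one such loss, and it is enough to find one whose value is nearly the smallest. That takes about $\sqrt m$ pulls.

We formalize these two moves as a game. Put
\[
C=m^{3(s_1+s_2)},\quad\lambda=\ln\frac{4m}{g_2},\quad\chi=\frac{4\ln C}{g_2},\quad
t_1=\Big\lceil\frac{k(1+\ln m)}{g_1}\Big\rceil,\quad t_2=\Big\lceil\frac{2k(1+\ln m)}{g_2}\Big\rceil .
\]
Thus $t_1=\poly$, while $\ln C$, $\lambda$, $\chi$ and $t_2$ are $\kappa^{O(1)}\poly$.

\begin{definition}[Localization game]
The player is given a finitely supported law $\hat P$ on contexts and a finite set $\Theta$ of parameters compatible with it. Some $\mu\in\Theta$ is hidden. The player holds a weight $w$, initially $1$. Write $\hat P_w\propto w\hat P$ and $\Sigma_w=\hat P_w[XX^\top/K]$. It may make up to $t_1$ splits and $t_2$ queries, in any order.
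\begin{itemize}
\item \emph{Split.} Choose a law on at most $C$ functions $\alpha$, each a product of at most $s_1$ tests, such that $\E\hat P_{w\alpha}=\hat P_w$ and $\E\big[1/\hat P_w[\alpha]\big]\le m^{3s_1}$. Sample $\alpha$ and replace $w$ by $w\alpha$.
\item \emph{Query.} List at most $C$ pairs $(\mu_i,H_i)$ with $\mu_i\in\mathrm{conv}\,\Theta$ and $0\preceq H_i\preceq\lambda I$. Receive an index $i$ with probability proportional to $e^{-\chi\ell_i(\mu)}$, where
\[
\ell_i(\mu)=\|\Sigma_w^{1/2}(\mu-\mu_i)\|_{H_i}^2+\tr e^{-H_i}.
\]
\end{itemize}
At the end it outputs $\hat\mu\in\mathrm{conv}\,\Theta$ and loses $\|\Sigma_w^{1/2}(\hat\mu-\mu)\|^2\in[0,1]$.
\end{definition}

\begin{algorithm}[H]
\caption{Playing the localization game against a known prior $\nu$}\label{alg:local}
\begin{algorithmic}
\WHILE{$\err(\hat P_w,\nu)>13/k$, and fewer than $t_1$ splits and fewer than $t_2$ queries have been made}
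\STATE Form the protocol of Lemma \ref{lem:protocol} for $(\hat P_w,\nu)$.
\IF{$\gamma_1\ge g_1$}
\STATE Simulate a transcript $R$ and split with $\alpha_R$.
\ELSE
\STATE For each transcript $R$, let $\mu_R$ be the mean of $\nu_R$. Obtain $H_R$ by applying $t\mapsto\min\{\lambda,-\ln t\}$ to the eigenvalues of $\Sigma_w^{1/2}\Cov(\nu_R)\Sigma_w^{1/2}$.
\STATE Query the list $(\mu_R,H_R)_R$, and replace $\nu$ by the posterior given the answer.
\ENDIF
\ENDWHILE
\STATE Output the mean of $\nu$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:game}
Some randomized strategy has expected loss at most $15/k$ for every $\mu\in\Theta$.
\end{lemma}

\begin{theorem}\label{th:local}
Assumption \ref{as:local} can be met with $n_0=\sqrt m\,\kappa^{O(1)}\poly$ and $N_0,\tau\le m^{\poly}$.
\end{theorem}

\noindent\emph{(Proof Sketch)} The details are in Appendix \ref{app:local}.

\paragraph{Step 1:} Collect a sample $\hat P$ of contexts by playing no-ops. Each weight is a product of only $\poly$ tests. So with high probability it has mass at least $m^{-\poly}$, and a sample of size $m^{\poly}$ represents all such weights accurately.

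\paragraph{Step 2:} Run the strategy of Lemma \ref{lem:game} on $\hat P$. Answer each query by pulling on fresh draws from $w$. All the losses in a query can be estimated together from $\sqrt m\,\kappa^{O(1)}\poly$ pulls.

\paragraph{Step 3:} Splits preserve $\hat P_w$ in expectation, which gives (i). The bound on the loss gives (ii).

\medskip
Theorem \ref{th:main} follows from Theorems \ref{th:core} and \ref{th:local}. Here $k=O(K/\epsilon^6)$, so $\poly=(KL/\epsilon)^{O(1)}$. Algorithm \ref{alg:core} uses at most $S(n_0+T_1)$ pulls and $S(N_0+\tau T_1)$ rounds, and for part (a) we take $T_1=1$.

\begin{thebibliography}{99}\small
\bibitem{AD15} S.~Agrawal and N.~R. Devanur. Fast algorithms for online stochastic convex programming. \emph{SODA}, 2015.
\bibitem{AD16} S.~Agrawal and N.~R. Devanur. Linear contextual bandits with knapsacks. \emph{NeurIPS}, 2016. arXiv:1507.06738.
\bibitem{BBG} A.~Backurs, A.~Blum, and N.~Gupta. Active local learning. \emph{COLT}, 2020.
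\bibitem{BKS} A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{FOCS}, 2013.
\bibitem{BBBY} M.-F. Balcan, E.~Blais, A.~Blum, and L.~Yang. Active property testing. \emph{FOCS}, 2012.
\bibitem{BH} A.~Blum and L.~Hu. Active tolerant testing. \emph{COLT}, 2018.
\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem{CLRS} W.~Chu, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem{CGLS} E.~Chzhen, C.~Giraud, Z.~Li, and G.~Stoltz. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. \emph{NeurIPS}, 2023.
\bibitem{Dic} L.~H. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101, 2014.
\bibitem{FFGT} Y.~Faenza, S.~Fiorini, R.~Grappe, and H.~R. Tiwary. Extended formulations, non-negative factorizations and randomized communication protocols. arXiv:1105.4127.
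\bibitem{GL} H.~Guo and X.~Liu. On stochastic contextual bandits with knapsacks in small budget regime. \emph{ICLR}, 2025.
\bibitem{Han} Y.~Han, J.~Zeng, Y.~Wang, Y.~Xiang, and J.~Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. \emph{AISTATS}, 2023.
\bibitem{HJR} P.~Harsha, R.~Jain, and J.~Radhakrishnan. Partition bound is quadratically tight for product distributions. \emph{ICALP}, 2016.
\bibitem{Kol} G.~Kol. Interactive compression for product distributions. \emph{STOC}, 2016.
\bibitem{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{KVB} W.~Kong, G.~Valiant, and E.~Brunskill. Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111.
\bibitem{Lee} J.~N. Lee, W.~Kong, A.~Pacchiano, V.~Muthukumar, and E.~Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.
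\bibitem{LS} Z.~Li and G.~Stoltz. Contextual bandits with knapsacks for a conversion model. \emph{NeurIPS}, 2022.
\bibitem{MXJiang} W.~Ma, D.~Xia, and J.~Jiang. High-dimensional linear bandits with knapsacks. arXiv:2311.01327.
\bibitem{MXJ} A.~Maiti, Y.~Xu, and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
\bibitem{Mei} A.~Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.
\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.
\bibitem{NW} N.~Nisan and A.~Wigderson. On rank vs.\ communication complexity. \emph{Combinatorica}, 15, 1995.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
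\bibitem{SS} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.}, 4, 2012.
\bibitem{vS} B.~von Stengel. Efficient computation of behavior strategies. \emph{Games Econom. Behav.}, 14, 1996.
\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Basic Inequalities}

Besides the inequalities of Azuma--Hoeffding and Pinsker, we use two standard facts. First, for laws $\mathcal A$ and $p$, an event $E$ and $\kappa\ge1$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\mathcal A(E)\ln\kappa\le\KL(\mathcal A\|p)+\kappa\,p(E).
\end{equation}
Second, suppose each $y_t$ is a fair sign given the past, $h_t$ is predictable, and $\sum_th_t^2\le\sigma^2$ always. Then
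\begin{equation}\label{eq:maximal}
\Pr\Big[\sup_s\Big|\sum_{t\le s}y_th_t\Big|\ge u\Big]\le2e^{-u^2/(2\sigma^2)}.
\end{equation}

\begin{lemma}\label{lem:descent}
Consider a process with a nonnegative potential, initially at most $\Phi_0$. In each nonterminal state it makes a move of type $1$ or $2$, the type being determined by the past. A move of type $i$ lowers the potential by at least $a_i>0$ in conditional expectation. Halt at a terminal state, or once $\lceil k\Phi_0/a_i\rceil$ moves of some type $i$ have been made. Then the final state is terminal with probability at least $1-1/k$.
\end{lemma}
\begin{proof}
If $n_i$ counts the moves of type $i$, then $\E[a_1n_1+a_2n_2]\le\Phi_0$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
In an eigenbasis of $\rho$, Jensen's inequality gives $\tr e^{-H}\ge\sum_ie^{-H_{ii}}$. Also $t(1-\ln t)\le th+e^{-h}$ for all $t\ge0$ and real $h$. This proves (a); for the last claim take $H=(\ln m)I$.

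For (b), apply (a) to $\rho'$ with $H=-\ln\rho-M$. The Golden--Thompson inequality, $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ for symmetric $A,A'$, gives
\[
\Ent(\rho')\le-\tr(\rho'\ln\rho)-\tr(\rho'M)+\tr(\rho e^M).
\]
Since $-\ln\rho\succeq0$, the first term has expectation at most $-\tr(\rho\ln\rho)=\Ent(\rho)-\tr\rho$.
\end{proof}

\section{Benchmark}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The pairs $(r(\pi),v(\pi))$ form a bounded convex subset of $\mathbb R^{d+1}$, and the no-op is strictly feasible. By strong duality,
\[
\OPT/T=\min_{y\ge0}\Big\{\E\max\big\{0,\ \max_ax(a)^\top(\mu_*-W_*y)\big\}+b\|y\|_1\Big\}.
\]
The left side is at most $1$, so a minimizer has $\|y\|_1\le1/b\le Z$. Substitute $y=Z\theta$.
\end{proof}

\section{Appendix for Section \ref{sec:core}}\label{app:core}

\begin{proof}[Proof of Theorem \ref{th:core}]
First consider the algorithm without the stopping rule. Let $\mathcal L_s(\theta)=\bar r_s-Z\theta^\top(\bar v_s-b\mathbf 1)$. Then $|\mathcal L_s|\le2Z$ on $\Omega$, and $\widehat{\OPT}/T=\min_{\theta\in\Omega}\frac1S\sum_s\mathcal L_s(\theta)$. Write $\E_s$ for expectation given the epochs before $s$.

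On a context $X$, the true score $x(a)^\top(\mu_*-ZW_*\theta_s)$ of the chosen action is at least $\phi_{\theta_s}(X)-2(1+Z)\Delta(X)$. Assumption \ref{as:local} and Lemma \ref{lem:dual} therefore give
\[
\E_s\mathcal L_s(\theta_s)\ge P[\phi_{\theta_s}]+Zb\|\theta_s\|_1-5Z\eta\ge\OPT/T-5Z\eta.
\]
Let $\theta^*$ attain the minimum in Lemma \ref{lem:dual}. At prices $\theta^*$ no action scores more than $\phi_{\theta^*}(X)$, so $\E_s\mathcal L_s(\theta^*)\le\OPT/T+\eta$. By Lemma \ref{lem:omd},
\[
\frac1S\sum_s\mathcal L_s(\theta_s)-O\Big(Z\sqrt{\tfrac{\ln(d+1)}S}\Big)\le\frac{\widehat{\OPT}}T\le\frac1S\sum_s\mathcal L_s(\theta^*).
\]
Apply Azuma--Hoeffding to both averages. With probability $1-\delta$, the error is at most $5Z\eta+O(Z\sqrt{\ln(d/\delta)/S})\le\epsilon/10$. This proves (a).

On this event $\bar r\ge\OPT/T-\epsilon/10$ and $\max_j(\bar v_j-b)_+\le2/Z\le\epsilon b/4$. In case (b), the $ST_1$ draws therefore consume at most $(1-\epsilon/2)(1+\epsilon/4)B\le(1-\epsilon/4)B$ of each resource. Localization consumes at most $Sn_0\le\epsilon B/8$. At least $\epsilon B/8\ge1$ is left over, so the stopping rule never applies. The number of pulls is at most $ST_1+Sn_0\le T$. The reward is at least $ST_1\bar r\ge T\bar r-\epsilon T/2-S\ge\OPT-\epsilon T$.
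\end{proof}

\section{Appendix for Section \ref{sec:local}}\label{app:local}

\subsection{The protocol}

\begin{proof}[Proof of Lemma \ref{lem:protocol}]
We treat the arms one after another. Further conversation cannot increase an expected conditional variance. So it suffices to achieve $\E\Var(f\mid X,R)\le9/k$ for one arm, where $x$ is its feature vector and $f=\mu^\top x$. The factor $K\le k$ in the length is absorbed in $\poly$.

\paragraph{Step 1: The messages.}
Let $Q,\nu$ denote the laws of the inputs given the conversation so far. The alphabet is $[m]\cup[m]^2\cup\{\bot\}$. For a pair symbol $e=\langle j,i\rangle$, put $x_e=x_jx_i$ and $\mu_e=\mu_j\mu_i$. Give each $e\ne\bot$ the mass $\frac12x_e\mu_e$. These masses sum to $(f+f^2)/2\le1$, and $\bot$ receives the rest. Averaging this distribution over $\mu\sim\nu$ defines $\alpha_x$, averaging it over $x\sim Q$ defines $\beta_\mu$, and averaging it over both defines $p$.

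In her turn Alice sends $k$ independent samples from $\alpha_x$. In his turn Bob sends $k$ independent samples from $\beta_\mu$. The potential is the Shannon entropy of $p$, which is at most $3\ln m$. After a turn, the new $p$ is the conditional law of one more sample from the same speaker. Hence the expected drop in potential is the mutual information $I(e_{k+1};e_1,\dots,e_k)$ among that speaker's samples. Call it $I_1$ for Alice and $I_2$ for Bob. A state is terminal if
\begin{equation}\label{eq:terminal}
I_1\le\frac{\ln\kappa}{8k^3}\qquad\text{and}\qquad I_2\le\frac1{128\kappa^2k^7}.
\end{equation}
Otherwise a player who violates \eqref{eq:terminal} speaks. By Lemma \ref{lem:descent}, we may halt after $O(k^4L)$ turns of Alice or $O(k^8\kappa^2\ln m)$ turns of Bob, and end in a terminal state with probability at least $1-1/k$. We show next that $\E_x\Var_\nu f\le8/k$ in a terminal state.

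\paragraph{Step 2: Alice's samples are typical for Bob.}
Discard all symbols with $p(e)=0$. For a tuple $\omega=(e_1,e_2,\dots)$ of any length, let
\[
h(\omega)=\E_{\mu\sim\nu}\prod_l\frac{\beta_\mu(e_l)}{p(e_l)}.
\]
This is the density of the law of Bob's samples with respect to independent samples from $p$. Call $\omega$ \emph{typical} if $|h(\omega)-1|\le1/k$.

Let $t\le k$. By the chain rule and exchangeability, the law of $t$ samples has divergence from $p^{\otimes t}$ at most $kI_1$ for Alice and at most $kI_2$ for Bob. By the inequalities of Markov and Pinsker, the atypical tuples have $p^{\otimes t}$-mass at most $k\sqrt{2kI_2}$. By \eqref{eq:dv} and \eqref{eq:terminal},
\begin{equation}\label{eq:typical}
\E_x\,\alpha_x^{\otimes t}(\text{atypical})\le\frac{kI_1+\kappa k\sqrt{2kI_2}}{\ln\kappa}\le\frac1{4k^2}.
\end{equation}

\paragraph{Step 3: Correlated pairs have little mass.}
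Below, $i$ and $j$ range over the symbols in $[m]$. For $e\ne\bot$ we have $\beta_\mu(e)/p(e)=\mu_e/\nu[\mu_e]$. Consequently $f=\sum_i2\alpha_x(i)\,\beta_\mu(i)/p(i)$. Multiply $f\le1$ by the nonnegative product defining $h(\omega)$ and average over $\mu$:
\begin{equation}\label{eq:bounded}
\sum_i2\alpha_x(i)\,h(\omega,i)\le h(\omega)\qquad\text{for all }x,\omega.
\end{equation}
If $e_l=j\in[m]$, let $\omega^{l,i}$ be $\omega$ with $e_l$ replaced by $\langle j,i\rangle$. Directly from the definitions,
\begin{equation}\label{eq:merge}
\alpha_x(\langle j,i\rangle)=2\alpha_x(j)\alpha_x(i)h(j,i),\qquad h(\omega,i)=h(j,i)\,h(\omega^{l,i}),
\end{equation}
the second identity holding whenever $p(\langle j,i\rangle)>0$.

Let $\zeta$ be the total $p$-mass of the symbols $\langle j,i\rangle$ with $h(j,i)>1+1/k$. We have $\E f^2=2\sum_{j,i}p(\langle j,i\rangle)$ and $\E_\nu f=\sum_i2\alpha_x(i)$. So the first identity in \eqref{eq:merge} gives $\E f^2\le2\zeta+(1+1/k)\E_x(\E_\nu f)^2$, and hence
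\begin{equation}\label{eq:var}
\E_x\Var_\nu f\le2\zeta+1/k.
\end{equation}

To bound $\zeta$, we find $k$ nearly disjoint copies of this mass inside the left side of \eqref{eq:bounded}. For $l\le k$, define a measure on the triples $(x,\omega,i)$ in which $\omega$ has length $k$ and $e_l\in[m]$:
\[
\mathcal M_l(x,\omega,i)=Q(x)\,\alpha_x^{\otimes k}(\omega)\,2\alpha_x(i)\,h(e_l,i)=Q(x)\,\alpha_x^{\otimes k}(\omega^{l,i}).
\]
Let $F_l$ be the set of triples in its support such that $h(e_l,i)>1+1/k$, and such that $\omega^{l,i}$, $\omega$ and all the tuples $(e_{l'},i)$ with $l'\ne l$ are typical. The sets $F_1,\dots,F_k$ are disjoint.

The condition $h(e_l,i)>1+1/k$ alone has $\mathcal M_l$-mass $\zeta$. By \eqref{eq:typical}, each of the $k+1$ typicality conditions fails on mass at most $1/(4k^2)$, for the following reasons.
\begin{itemize}
\item For $\omega^{l,i}$, use the second expression for $\mathcal M_l$.
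\item For $\omega$, sum out $i$ by applying \eqref{eq:bounded} to the tuple $(e_l)$, for which $h=1$. What remains is at most $Q(x)\alpha_x^{\otimes k}(\omega)$.
\item For $(e_{l'},i)$, sum out $e_l$ by applying \eqref{eq:bounded} to the tuple $(i)$, and then sum out the other entries. What remains is at most $Q(x)\alpha_x(e_{l'})\alpha_x(i)$.
\end{itemize}
Thus $\mathcal M_l(F_l)\ge\zeta-1/(2k)$. On $F_l$, typicality and \eqref{eq:merge} give
\[
h(e_l,i)=\frac{h(\omega,i)}{h(\omega^{l,i})}\le\frac{3\,h(\omega,i)}{h(\omega)}.
\]
By disjointness and \eqref{eq:bounded}, $\sum_l\mathcal M_l(F_l)\le3$. Hence $\zeta\le7/(2k)$, and \eqref{eq:var} is at most $8/k$.

\paragraph{Step 4: The form of $Q_R$.}
The probability of a transcript factors as $\alpha_R(X)\beta_R(\mu)$, where each factor collects the probabilities of one player's symbols. So $Q_R\propto\alpha_RQ$. On the support of $Q$, each map $x\mapsto\alpha_x(e)$ agrees with a test. If Alice sent uniformly random symbols instead, transcript $R$ would have probability at least $m^{-3s_1}\nu[\beta_R]$. Therefore $\E\big[1/Q[\alpha_R]\big]=\sum_R\nu[\beta_R]\le m^{3s_1}$.
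\end{proof}

\subsection{Progress from one side of the conversation}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Let $x$ be the feature vector of a uniformly random arm of $X\sim Q$, and let $\bar\mu$ be the mean of $\nu$. Take the singular value decomposition of the kernel
\[
F(x,\mu):=x^\top(\mu-\bar\mu)=u(x)^\top D\,v(\mu).
\]
Here $D\succ0$ is diagonal of size at most $m$, $\E uu^\top=\E vv^\top=I$, and $\E v=0$. The nonzero eigenvalues in the definition of $\Phi$ are the squared singular values of this kernel, so they can be computed in these coordinates. Put $\rho=D^2$, $U=\E[uu^\top\mid R]$ and $V=\Cov(v\mid R)$. Then $\tr\rho\le1$, $\E U=I$, $\E V\preceq I$, and
\[
\Phi(Q,\nu)=\Ent(\rho),\qquad\Phi(Q_R,\nu)=\Ent(DUD),\qquad\Phi(Q,\nu_R)=\Ent(DVD).
\]
Lemma \ref{lem:gibbs}(b) with $M=0$ shows that $\gamma_1,\gamma_2\ge0$. By the law of total variance,
\begin{equation}\label{eq:total}
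\E\big(\E[F\mid x,R]\big)^2=\err(Q,\nu)-\E\,\err(Q_R,\nu_R)>4/k.
\end{equation}

For $j=1,\dots,L+k$, let block $j$ consist of the coordinates with $\rho_{ii}\in(\kappa^{-j},\kappa^{1-j}]$. A subscript $j$ denotes restriction to this block, and $F_j=u_j^\top D_jv_j$. The remaining coordinates have $\rho_{ii}\le1/(km)$, so their part of $F$ has second moment at most $1/k$.

Let $N_j$ be the positive part of $I-V_j$. Let $N$ be block-diagonal with these blocks, and zero on the remaining coordinates. Then $0\preceq N\preceq I$. Since $x$ and $\mu$ are independent given $R$,
\[
\E\big(\E[F_j\mid x,R]\big)^2=\E F_j^2-\E\Var(F_j\mid x,R)=\E\tr\big(D_jU_jD_j(I-V_j)\big)\le\E\tr(D_jU_jD_jN_j).
\]
Cauchy--Schwarz over the blocks and \eqref{eq:total} now give $4/k<2/k+2(L+k)\,\E\tr(DUDN)$, that is,
\begin{equation}\label{eq:blocks}
\E\tr(DUDN)>\frac1{k(L+k)}.
\end{equation}

We bound the left side in two steps. Let $\Pi_j$ project onto the range of $N_j$, and let $N'$ be block-diagonal with blocks $\kappa^{-j}D_j^{-1}\Pi_jD_j^{-1}$. Then $0\preceq N'\preceq I$ and
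\[
\tr\big((\rho-DVD)N'\big)=\sum_j\kappa^{-j}\tr N_j\ge\kappa^{-1}\tr(\rho N).
\]
Apply Lemma \ref{lem:gibbs}(b) with $\rho'=DVD$ and $M=-tN'$ for $t>0$. As $e^M-I\preceq-tN'+t^2I/2$, we obtain $\gamma_2\ge t\kappa^{-1}\E\tr(\rho N)-t^2/2$. Optimizing over $t$ gives
\[
\E\tr(\rho N)\le\kappa\sqrt{2\gamma_2}.
\]
Apply the same lemma with $\rho'=DUD$ and $M=(\ln\kappa)N$. As $e^M-I\preceq\kappa N$,
\[
\E\tr(DUDN)\le\frac{\gamma_1+\kappa\,\E\tr(\rho N)}{\ln\kappa}\le\frac{\gamma_1}{\ln\kappa}+\kappa^2\sqrt{2\gamma_2}.
\]
If $\gamma_1<g_1$ and $\gamma_2<g_2$, this contradicts \eqref{eq:blocks}.
\end{proof}

\subsection{The value of the game}

\begin{proof}[Proof of Lemma \ref{lem:game}]
Draw $\mu$ from an arbitrary prior on $\Theta$ and run Algorithm \ref{alg:local}. Its moves are legal by Lemma \ref{lem:protocol}. A split is independent of $\mu$ given the past, so $\nu$ is always the posterior. Each split lowers $\Phi(\hat P_w,\nu)$ by $\gamma_1\ge g_1$ in expectation.

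At a query, $\gamma_2\ge g_2$ by Lemma \ref{lem:entropy}. Write $Q=\hat P_w$. The choice of $H_R$ gives $\nu_R[\ell_R]\le\Phi(Q,\nu_R)+me^{-\lambda}$. Since $\E\nu_R=\nu$,
\[
\nu\big[\min_R\ell_R\big]\le\E\,\Phi(Q,\nu_R)+g_2/4.
\]
For every $\mu$, the answer $i$ satisfies $\E\ell_i(\mu)\le\min_R\ell_R(\mu)+(\ln C)/\chi$, and $(\ln C)/\chi=g_2/4$. Let $\nu'$ be the posterior given $i$. Its second moment about $\mu_i$ dominates its covariance, and $H_i\succeq0$. So Lemma \ref{lem:gibbs}(a) gives $\Phi(Q,\nu')\le\nu'[\ell_i]$. Combining these inequalities,
\[
\E\,\Phi(Q,\nu')\le\Phi(Q,\nu)-\gamma_2+g_2/2\le\Phi(Q,\nu)-g_2/2.
\]

By Lemma \ref{lem:descent}, the algorithm ends with $\err\le13/k$ with probability at least $1-1/k$. Its expected loss is the expectation of the final $\err$, which is at most $14/k$.

Each strategy has a vector of expected losses in $[0,1]^\Theta$. We have shown that every prior on $\Theta$ has inner product at most $14/k$ with one of these vectors. By the minimax theorem, their closed convex hull contains a vector with all entries at most $14/k$. Some finite mixture of strategies therefore has all entries at most $15/k$.
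\end{proof}

\subsection{Playing the game with real pulls}

\begin{proof}[Proof of Theorem \ref{th:local}]
Set
\[
p_0=\frac{m^{-3s_1t_1}}k,\qquad\iota=\frac1{2\chi t_2k},\qquad\xi=\Big(\frac{\iota}{32\lambda m}\Big)^2,\qquad\tau=1+\Big\lceil\frac{2\ln(1/\xi)}{p_0}\Big\rceil.
\]
Then $\xi\le1/(km)$, and $1/p_0$, $1/\xi$ and $\tau$ are at most $m^{\poly}$.

\paragraph{Step 1: The sample.}
The routine observes contexts without pulling and forms their empirical law $\hat P$. Let $\Theta$ consist of the vectors in $[0,1]^m$ that are compatible with $\hat P$ and whose coordinates are multiples of $\xi$. Rounding $\mu_*$ down gives a vector $\mu^\circ$ that almost surely lies in $\Theta$.

For the analysis, fix the function $\phi$ of Assumption \ref{as:local}. Let $\mathcal F$ consist of the constant $1$, the function $\phi$, the entries of $XX^\top/K$, and the functions
\[
\psi_\mu(X)=\frac1K\sum_a\big(\clip(\mu^\top x(a))-\mu_*^\top x(a)\big)^2,\qquad\mu\in[0,1]^m.
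\]
All of these almost surely take values in $[0,1]$. Let $\mathcal W$ be the set of products of at most $s_1t_1$ tests. A test is $1$-Lipschitz in each of its at most $m^3$ coefficients, and $\psi_\mu$ is $2$-Lipschitz in each coordinate of $\mu$. So $\{wf:w\in\mathcal W,f\in\mathcal F\}$ has a $(\xi p_0/8)$-net in the supremum norm whose size has logarithm at most $m^{\poly}$. By Hoeffding's inequality, $m^{\poly}$ contexts ensure that, with probability $1-1/k$,
\[
|\hat P[wf]-P[wf]|\le\xi p_0/2\qquad\text{for all }w\in\mathcal W,\ f\in\mathcal F.
\]
Condition on such a sample. Call $w$ \emph{heavy} if $\hat P[w]\ge p_0$. For heavy $w$, we have $P[w]\ge p_0/2$, and $P[wf]/P[w]$ is within $\xi$ of $\hat P_w[f]$. A draw from $w$ reaches its timeout with probability at most $\xi$. Hence
\begin{equation}\label{eq:transfer}
|P^w[f]-\hat P_w[f]|\le2\xi\qquad\text{for all heavy }w\in\mathcal W\text{ and all }f\in\mathcal F.
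\end{equation}

The routine now runs the strategy of Lemma \ref{lem:game} for $(\hat P,\Theta)$.\footnote{Strategies are described by finitely many real numbers subject to Borel conditions, so a standard selection theorem makes this choice measurable in the sample.} If its weight ever ceases to be heavy, it stops and returns $w=1$ and $\hat\mu=0$. In the game itself, whatever the hidden parameter, the rules for a split imply that the final weight satisfies
\begin{equation}\label{eq:martingale}
\E\hat P_w=\hat P,\qquad\E\big[1/\hat P[w]\big]\le m^{3s_1t_1}.
\end{equation}
Since $\hat P[w]$ never increases, all weights in the game are heavy with probability at least $1-1/k$.

\paragraph{Step 2: Answering a query.}
Let $w$ be heavy. Make a draw from $w$, pull a uniformly random arm, and let $x$ and $y$ be its feature vector and outcome. By \eqref{eq:transfer}, $\Sigma'=\E xx^\top$ is within $\xi'=2m\xi$ of $\Sigma_w$ in operator norm. Put
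\[
z=(\Sigma_w+\xi'I)^{-1/2}\,x\,y.
\]
Then $\E zz^\top\preceq I$, $\|\E z\|\le1$, and $\E z=(\Sigma_w+\xi'I)^{-1/2}\Sigma'\mu_*$. The matrices $(\Sigma_w+\xi'I)^{-1/2}(\Sigma'-\Sigma_w)$ and $(\Sigma_w+\xi'I)^{-1/2}\Sigma_w-\Sigma_w^{1/2}$ both have norm at most $\sqrt{\xi'}$. Since $\|\mu_*\|\le\sqrt m$,
\[
\|\E z-\Sigma_w^{1/2}\mu^\circ\|\le2\sqrt{\xi'm}+m\xi\le4m\sqrt\xi.
\]
Let $\bar z$ and $\bar z'$ be independent averages of $n_1$ copies of $z$. For an entry $(\mu_i,H_i)$ of the query, put $u_i=\Sigma_w^{1/2}\mu_i$, so that $\|u_i\|\le1$. Estimate $\ell_i(\mu^\circ)$ by
\[
(\bar z-u_i)^\top H_i(\bar z'-u_i)+\tr e^{-H_i}.
\]
The bias is at most $16\lambda m\sqrt\xi=\iota/2$. The variance is
\[
\frac2{n_1}(\E z-u_i)^\top H_i\Cov(z)H_i(\E z-u_i)+\frac1{n_1^2}\tr\big((H_i\Cov(z))^2\big)\le\frac{8\lambda^2}{n_1}+\frac{\lambda^2m}{n_1^2}.
\]
So $n_1=O(\lambda\sqrt m/\iota+\lambda^2/\iota^2)$ gives error at most $\iota$ with probability $3/4$. Take medians over $O(\ln(Ckt_2))$ repetitions, using the same pulls for every $i$. Then all estimates are within $\iota$, except with probability $1/(kt_2)$.

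The routine answers the query as the game does, with these estimates in place of the losses. When they are accurate, each answer probability changes by a factor of at most $e^{2\chi\iota}$. The law of the answer then changes by at most $2\chi\iota=1/(kt_2)$ in total variation.

The total number of pulls is $O(t_2n_1\ln(Ckt_2))=\sqrt m\,\kappa^{O(1)}\poly$. Each takes at most $\tau$ rounds, so the routine lasts at most $m^{\poly}$ rounds.

\paragraph{Step 3: The guarantees.}
The routine returns its final weight $w$ and the predictions $\clip(\hat\mu^\top x(a))$. Couple it with the game in which $\mu^\circ$ is hidden. Except with probability $4/k$, the sample is as in Step 1, all weights are heavy, all estimates are accurate, and all answers agree. By \eqref{eq:transfer} and \eqref{eq:martingale},
\[
|\E P^w[\phi]-P[\phi]|\le3\xi+4/k\le\eta.
\]
In the game, $\hat P_w[\psi_{\hat\mu}]$ is at most twice the loss plus $2(m\xi)^2$. Lemma \ref{lem:game} and \eqref{eq:transfer} therefore give
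\[
\E P^w[\psi_{\hat\mu}]\le30/k+2/k^2+2\xi+4/k\le37/k.
\]
The largest prediction error over the arms is at most $\sqrt{K\psi_{\hat\mu}}$. By Jensen's inequality its expectation is at most $\sqrt{37K/k}\le\eta$.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The context and the parameter will be pure strategies of two players in a game tree, written in sequence form \cite{vS}. Let $p$ be a large integer, and put
\[
q=p^L,\qquad m=2q^{2L},\qquad n=(q/p)^{L-1},\qquad N=\lfloor\exp(p^{1/5})\rfloor,\qquad\Gamma=p^{1/4}.
\]
Asymptotics are as $p\to\infty$ with $L$ fixed. We prove the theorem for algorithms making at most $n$ pulls in $N$ rounds. For general $m$, take the largest $p$ that fits and pad with zero coordinates. Then $n\ge m^{1/2-1/L}$ and $N\ge\exp(m^{1/(11L^2)})$ for large $m$. We fix the algorithm's random seed; all bounds are uniform in it.

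\paragraph{The instance.}
A \emph{node of height} $k\in\{0,\dots,L\}$ is a string in $[q]^{2(L-k)}$. The root is the empty string, the children of $v$ are the strings $vij$, and the leaves have height $0$. Coordinates are indexed by a leaf and a sign.

A context is generated from independent uniform choices $J(v,i)\in[q]$ and fair signs $z_\ell$, all of which we reveal. It \emph{reaches} the root, and if it reaches $v$ then it reaches $v\,i\,J(v,i)$ for every $i$. Its feature vector is $1$ at $(\ell,z_\ell)$ for each leaf $\ell$ it reaches, and $0$ elsewhere.

A parameter is generated from independent uniform choices $I(v)\in[q]$ and fair signs $s_\ell$. It \emph{selects} the root, and if it selects $v$ then it selects $v\,I(v)\,j$ for every $j$. Its value at $(\ell,z)$ is $\frac12+\frac14s_\ell z$ for selected leaves $\ell$, and $0$ elsewhere.

Exactly one leaf $\ell$ is both reached and selected. Rewards are Bernoulli, so $y=2r-1$ has mean $s_\ell z_\ell/2$. Let $\mathbb P_1$ be the law of the observations under this random parameter. Let $W_*$ be the indicator vector of the leaves of one fixed selection, with both signs. Then $W_*^\top x=1$ always, and we let every pull consume exactly one unit. The null instance has $\mu_*=W_*/2$, so that each $y$ is a fair sign; call its law $\mathbb P_0$.

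We have $\OPT=T/4$ for the null instance and $\OPT=3T/8$ for every alternative. The total reward lies in $[0,T/2]$, and under $\mathbb P_0$ its mean is at most $T/4$. Both parts of the theorem therefore follow once we show that $\mathbb P_0$ and $\mathbb P_1$ are $o(1)$ apart in total variation.

\paragraph{Step 1: Capping the information at each node.}
Let $c_k=(4L^2+2)(q/p)^{k-1}$ for $k\ge1$. A pull \emph{visits} a node if its context reaches the node, and neither the node nor any ancestor is already full. A node of height $k\ge1$ is \emph{full} once it has been visited $c_k$ times. Leaves are never full, and neither is the root. Define $\mathbb P_1'$ like $\mathbb P_1$, except that $y$ is a fair sign whenever the pull does not visit the leaf that determines its reward. The two laws can be coupled to agree unless some selected node becomes full.

With probability $1-o(1)$, the $N$ contexts have the following two properties.
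\begin{enumerate}
\item[(A)] Any two of them reach at most $\Gamma^L$ common leaves.
\item[(B)] For every choice of at most $n$ rounds in which to pull, and every $1\le k<L$, at most $n\Gamma/c_k$ nodes of height $k$ become full.
\end{enumerate}

For (A), at each node $v$ two contexts agree on $J(v,i)$ for a $\mathrm{Binomial}(q,1/q)$ number of indices $i$. This exceeds $\Gamma$ with probability at most $(e/\Gamma)^\Gamma$. A union bound over the $N^2m$ cases finishes the argument.

For (B), fix the rounds and condition on the choices $J(v,\cdot)$ at heights above $k+1$. These determine the visits to each node of height $k+1$, of which there are at most $c_{k+1}$. For a child $vij$ to become full, $c_k$ of the visits to $v$ must have $J(v,i)=j$. Such requirements for different children either conflict or concern independent variables. So the probability that some $F$ nodes of height $k$ all become full is at most
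\[
\Big(m\binom{c_{k+1}}{c_k}q^{-c_k}\Big)^F\le\big(m(e/p)^{c_k}\big)^F\le e^{-Fc_k}.
\]
The last step uses $(p/e^2)^{c_k}\ge p^{2L^2+1}\ge m$. Take $F=\lceil n\Gamma/c_k\rceil$. A union bound over $k$ and the at most $(N+1)^n$ choices of rounds proves (B).

\paragraph{Step 2: The likelihood ratio.}
At any time, define
\[
\Lambda_\ell=\frac12\sum_{s=\pm1}\ \prod_{t\text{ visited }\ell}\Big(1+\frac{y_t\,s\,z_{t,\ell}}2\Big),\qquad
\Lambda_{vi}=\prod_j\Lambda_{vij},\qquad\Lambda_v=\frac1q\sum_i\Lambda_{vi}.
\]
Then $\Lambda_{\rm root}=d\mathbb P_1'/d\mathbb P_0$. Put $\omega_v(i)=\Lambda_{vi}/(q\Lambda_v)$. For a descendant $u$ of $v$, let $\omega(u\mid v)$ be the product of these numbers along the path from $v$ to $u$. Under $\mathbb P_1'$, the posterior probability that $u$ is selected is $\omega(u\mid\mathrm{root})$.

By induction on the height, a new pull multiplies $\Lambda_v$ by $1+yh_v/2$, where
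\[
h_v=\sum_{\ell\text{ below }v,\text{ visited by the pull}}\omega(\ell\mid v)\,\bar s_\ell\,z_\ell\ \in[-1,1].
\]
Here $\bar s_\ell\in[-1,1]$ is the posterior mean of $s_\ell$ given that $\ell$ is selected. It vanishes unless $\ell$ was visited before. The same pull multiplies $\Lambda_{vi}$ by $1+yh_{v\,i\,J(v,i)}/2$.

Call the state \emph{balanced} if $\omega_v(i)\le3^{c_1}/q$ for all $v,i$. At height $1$ this inequality always holds, because $2^{-c_1}\le\Lambda_{vi}\le(3/2)^{c_1}$ there. At greater heights it holds whenever all $\Lambda_{vi}\in[1/2,2]$.

In every round, define $h_v$ as if a pull were made. The signs $z_\ell$ of the current context are independent of their coefficients in $h_v$. By Hoeffding's inequality, except with probability $2Nme^{-\Gamma/2}=o(1)$,
\begin{enumerate}
\item[(C)] in every round and for every $v$, $h_v^2$ is at most $\Gamma$ times the sum of the squared coefficients.
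\end{enumerate}
Let $v$ have height $k\ge1$. It was visited by at most $c_k$ earlier pulls, so under (A) at most $c_k\Gamma^L$ coefficients are nonzero. In a balanced state, (A) and (C) thus give
\[
h_v^2=O\big(\Gamma^{L+1}c_k\,q^{-2k}\big).
\]

Stop just before the outcome of the first round in which the state is unbalanced, or in which (A) or (C) fails. For $v$ of height $k+1\ge2$, the quantity $\Lambda_{vi}$ is updated at most $c_{k+1}$ times. Up to the stopping time, its factors $1+y_th_t/2$ therefore satisfy
\[
\sum_th_t^2=O\big(\Gamma^{L+1}c_kc_{k+1}q^{-2k}\big)=O(\Gamma^{L+1}/q)=O(1/p).
\]
The same bound holds for $\Lambda_{\rm root}$, which is updated at most $n$ times.

Under $\mathbb P_0$, apply \eqref{eq:maximal} with $u=p^{-1/4}$ to each of these at most $m$ products, and use $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$. With probability $1-o(1)$, all of them stay within $1\pm o(1)$ up to the stopping time. On this event, together with (A) and (C), the state never becomes unbalanced and the process is never stopped. In particular $\Lambda_{\rm root}=1+o(1)$ with $\mathbb P_0$-probability $1-o(1)$. Hence $\mathbb P_0$ and $\mathbb P_1'$ are $o(1)$ apart.

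\paragraph{Step 3: Removing the caps.}
By Step 2, under $\mathbb P_1'$ too, the final state is balanced and (B) holds with probability $1-o(1)$. Given such observations, the posterior probability that some full node is selected is at most
\[
\sum_{k=1}^{L-1}\frac{n\Gamma}{c_k}\Big(\frac{3^{c_1}}q\Big)^{L-k}=O\Big(\Gamma\sum_{k=1}^{L-1}p^{-(L-k)}\Big)=O(\Gamma/p)=o(1).
\]
So $\mathbb P_1'$ and $\mathbb P_1$ are also $o(1)$ apart, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:passive}]
Let rewards be Bernoulli and let every pull consume one unit, so that $W_*=\mathbf 1$. For every even $j\ge2$ there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $j$ moments agree and for which $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_0/j$, with $c_0>0$ absolute. This is \cite[Lemma 1]{CL} together with Bernstein's bound on the polynomial approximation of $|t|$.

Let $\mu_{*i}=(1+t_i)/2$, with the $t_i$ drawn independently from $\nu_a$, $a\in\{0,1\}$. As $m\to\infty$, $\OPT/T$ converges in probability to $\frac14+\frac14\int|t|\,d\nu_a$. Take the largest even $j\le c_0/(10\epsilon)$. The two limits then differ by more than $2\epsilon$.

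Given any sequence of contexts in which no basis vector occurs more than $j$ times, the rewards have the same joint law under both priors. In $N\le m^{1-1/j}$ rounds, this condition fails with probability at most $N^{j+1}/m^j\le m^{-1/j}=o(1)$. So the two priors cannot be told apart, which proves the first claim.

For the second, let the $\mu_{*i}$ be independent fair bits. Then $\E\,\OPT=T/2-o(T)$. A pull on a context that has not appeared before has mean reward $1/2$, and there are at most $T/2$ pulls. The expected number of rounds with a repeated context is at most $T^2/(2m)\le T/20$. The expected reward is therefore at most $T/4+T/40$, and the expected regret is at least $T/5$ for large $m$.
\end{proof}

\end{document}
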